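# Integrality Gaps for MAX CUT after $n^\alpha$ Rounds of Sherali–Adams, for Every $\alpha<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Makarychev and Makarychev proved that the Sherali–Adams relaxation of MAX CUT has integrality gap $2-\varepsilon$ after $n^\gamma$ rounds, for a small constant $\gamma=\gamma(\varepsilon)$. We extend their theorem to a tradeoff that covers every exponent below 1. For each fixed $\alpha\in(0,1)$, we construct graphs whose maximum cut contains a $1/2+o(1)$ fraction of the edges, while the relaxation has value at least $1/2+c(\alpha)$ after $n^\alpha$ rounds. Here $c(\alpha)>0$, and $c(\alpha)\to1/2$ as $\alpha\to0$.

The result follows from an exact analysis of local SDP solutions on random $d$-regular graphs, for fixed $d\ge3$. If only the principal submatrices of order $n^\alpha$ are required to be positive semidefinite, then with high probability the MAX CUT SDP has value
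$$\frac12+\frac{(d-1)^{\alpha/(1+\alpha)}+(d-1)^{1/(1+\alpha)}}{2d}+o(1).$$
This determines the advantage over $1/2$ of the $n^\alpha$-round Sherali–Adams value of these graphs up to a factor of $\pi/2$. It also gives, for each $\alpha_0\in(0,1)$, gap instances on which the gap closes at exactly $n^{\alpha_0+o(1)}$ rounds.

## 1 Introduction

The Sherali–Adams hierarchy [15] turns a linear relaxation of a 0–1 problem into a sequence of stronger relaxations. The one obtained after $r$ rounds has size $n^{O(r)}$, and it forces every $r$ variables to come from a distribution of integer solutions. The number of rounds needed to close an integrality gap measures how hard an instance is for linear programming.

For MAX CUT, de la Vega and Kenyon-Mathieu [6] showed that a gap of $2-\varepsilon$ survives a growing number of rounds. Charikar, Makarychev and Makarychev [4, Theorem 5.3] raised this number to $n^\gamma$. Their instances are random $d$-regular graphs with a few edges removed. The exponent $\gamma$ is a small constant, and it tends to 0 as the maximum cut of the instance approaches $1/2$.

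Later work showed that polynomially many rounds are quite powerful. O'Donnell and Schramm [12] proved that $n^{O(\log(1/\delta)/\log d)}$ rounds certify the bound $1/2+\delta$ on a random $d$-regular graph, provided $\delta$ is at least a certain negative power of $d$. Hopkins, Schramm and Trevisan [8] proved that $n^\alpha$ rounds beat the factor 2 on all graphs. On random regular graphs, these results leave unspecified constants in the exponent of $n$. In particular, they do not say whether $n^{0.99}$ rounds are as strong as the eigenvalue bound.

In this paper, we find the tradeoff for every fixed $\alpha\in(0,1)$ and every fixed $d\ge3$. Let
$$q=d-1,\qquad \theta_\alpha=q^{\alpha/(1+\alpha)}+q^{1/(1+\alpha)}.$$
As $\alpha$ goes from 0 to 1, $\theta_\alpha$ decreases from $d$ to $2\sqrt q$. We prove that, with high probability, the value of a random $d$-regular graph after $n^\alpha$ rounds lies between
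$$\frac12+\frac1\pi\arcsin\frac{\theta_\alpha}{d}-o(1)\qquad\text{and}\qquad\frac12+\frac{\theta_\alpha}{2d}+o(1)$$
(Theorem 5.2). Thus the value is $1/2+\Theta(d^{-\alpha/(1+\alpha)})$ with absolute constants, while the maximum cut is $1/2+O(d^{-1/2})$. The right-hand expression is exactly the optimum over local SDP solutions. These are the solutions from which the gaps of [4] are built, and against which the certificates of [12] are directed.

We then strengthen the gap theorem of [4]. For every fixed $\alpha<1$, we construct unweighted graphs with maximum cut $1/2+o(1)$ whose value after $n^\alpha$ rounds is
$$\frac12+\Omega\left(\frac{(1-\alpha)^2}{\log(2/(1-\alpha))}\right).$$
For small $\alpha$, the value can be made $1-O(\sqrt{\alpha\log(1/\alpha)})$ (Theorem 6.2). The gap $2-\varepsilon$ is the limiting case $\alpha\to0$. For our instances we also determine the exact exponent at which the gap closes (Theorem 6.1).

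O'Donnell and Schramm asked whether $n^{o(1)}$ rounds certify the bound $1/2+o(1)$ whenever it is true. They also suggested that their need for a two-sided eigenvalue bound might be an artifact of their proof [12, Section 1.1]. Theorem 6.2 shows that no fixed exponent below 1 suffices, even when the least eigenvalue alone certifies the bound. For the same reason, no fixed exponent lets Sherali–Adams match the guarantee of Charikar and Wirth [5] for cuts close to $1/2$; compare [8, Open Problem 2].

A gap of $17/16-\varepsilon$ is known even for linearly many rounds, by reduction from 3XOR [14, 16]. For $\alpha$ close to 1, that ratio is larger than ours. Those instances also fool the SDP, however, so by [5] their maximum cut is bounded away from $1/2$. We do not claim that our dependence on $\alpha$ is optimal over all graphs, and we prove nothing new for Vertex Cover.

We follow [4] in obtaining Sherali–Adams solutions by rounding local SDP solutions. The new part is the construction of the latter. We give weight $(-\rho)^j$ to every non-backtracking walk of length $j\le L$ and subtract the mean. (Polynomials of this kind are used to build ordinary SDP solutions in [1].) For sets of size $k$, the critical parameters turn out to be $\rho^L=1/k$ and $q^L=nk$. The walks are then longer than the diameter, so the argument of [4], which works inside a sparse neighborhood of the $k$ points, is not available.

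Instead, we use switchings to show that few edges near a small set carry an unusually large sum over long walks (see Section 3). Local resampling of this type is familiar from the spectral theory of regular graphs [2]. We then take a smallest set on which positivity fails. Its minimality bounds the contribution of the few exceptional edges and leads to a contradiction (see Section 4). In Section 5, we prove the matching upper bound. In Section 6, we replace vertices by cliques to bring the maximum cut down to $1/2+o(1)$.

## 2 Preliminaries

In this section, we define the two relaxations and collect standard facts about random regular graphs.

We use the relaxation of [4]: the Sherali–Adams procedure is applied to the metric polytope, which has a variable $x_{uv}\in[0,1]$ for every pair of vertices. Let $\mathrm{sa}_r(G)$ be the maximum, after $r$ rounds, of the average of $x_{uv}$ over the edges of $G$.

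**Lemma 2.1** ([6]; see [4, Lemma 2.1]). *Suppose that every set of at most $2r+3$ vertices has a distribution of cuts, and that these distributions agree under restriction to subsets. Then the separation probabilities $x_{uv}$ are feasible after $r$ rounds.*

**Definition 2.2.** *A symmetric matrix is $k$-locally PSD if all its principal submatrices of order at most $k$ are positive semidefinite. The value of a matrix $X$ on a graph $G$ is the average of $(1-X_{uv})/2$ over the edges. Let $\mathrm{sdp}_k(G)$ be the largest value of a $k$-locally PSD matrix with unit diagonal.*

These matrices form the $k$-PSD closure studied in [3].

**Lemma 2.3.** $\mathrm{sa}_r(G)\le\mathrm{sdp}_{r+1}(G)$.

*Proof.* Let $x$ be feasible, and consider vertices $v_0,\dots,v_r$. Conditioning on the $r$ variables $x_{v_0v_i}$ writes $x$ as a convex combination of points of the metric polytope in which these variables are integral. By the triangle inequalities, each such point is a cut on $v_0,\dots,v_r$. Hence $(1-2x_{uv})$ is $(r+1)$-locally PSD. $\square$

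Unmarked norms are Euclidean or operator norms, and $J$ is the all-ones matrix. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. Suppose $|S|=|S'|=m$ and $X$ is PSD on $S\cup S'$, with diagonal entries at most 1. Writing $X$ as a Gram matrix, we get for every $S\times S'$ matrix $Q$ that
$$\Big|\sum_{u\in S,\,v\in S'}Q_{uv}X_{uv}\Big|\le m\|Q\|.\tag{1}$$

From now on, $d\ge3$ and $\alpha\in(0,1)$ are fixed, $G$ is a uniformly random simple $d$-regular graph on $n$ vertices, and
$$k=\lfloor n^\alpha\rfloor,\qquad L=\lceil\log_q(nk)\rceil .$$
Hidden constants may depend on fixed parameters unless we call them absolute. We abbreviate "with probability $1-o(1)$" to w.h.p.

Let $A$ be the adjacency matrix, and let $A_j(u,v)$ count the non-backtracking walks of length $j$ from $u$ to $v$. Put $\bar A_j=A_j(I-J/n)$. Recall that $A^2=A_2+dI$ and $AA_j=A_{j+1}+qA_{j-1}$ for $j\ge2$.

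**Lemma 2.4.** *W.h.p. $G$ has the following properties.*

1. *(Friedman [7].) All eigenvalues of $A$ on $\mathbf 1^\perp$ have absolute value at most $2\sqrt q+o(1)$.*
2. *For any fixed $\varepsilon>0$, every set $U$ of at most $n^{1-\varepsilon}$ vertices spans at most $(1+O(1/\log n))|U|$ edges.*
3. *For some constant $c>0$, every ball of radius $c\log n$ contains at most one cycle. Hence $A_j(u,v)\le2$ for $j\le c\log n$.*
4. *$A_j(u,v)\le n^{o(1)}(1+q^j/n)$ for all $u,v$ and all $j\le2\log_qn$.*
5. *For all $j\le2\log_qn$, at most $q^j\log^4n$ vertices start a non-backtracking walk of length $j$ that repeats a vertex.*

Items 2–5 are routine, and we prove them in the appendix.

We use the configuration model [17]. Every vertex has $d$ half-edges, and a uniformly random pairing $\Pi$ of the $nd$ half-edges defines the graph. The graph is simple with probability $\Omega(1)$, and conditioned on this event it is uniform. We also view $\Pi$ as a permutation matrix.

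Let $D$ be the $n\times nd$ matrix that sums a vector over the half-edges at each vertex. Define
$$N=D^\top D-I,\qquad B=N\Pi,\qquad \bar B^j=B^j\Big(I-\frac{J}{nd}\Big),\qquad T_j=\Pi\bar B^j\qquad(j\ge0).$$
The entry $B^j(b,a)$ counts the non-backtracking walks of $j+1$ steps whose first step leaves through $a$ and whose last step leaves through $b$. The matrices $N$, $\Pi$ and $B$ commute with $J$. The matrix $T_j$ is symmetric, and
$$T_{j+1}=B^\top T_j,\qquad \bar A_{j+1}=DT_jD^\top .$$

Item 1 implies that, for some $\sigma=\sigma(n)\ge\sqrt q$ tending to $\sqrt q$,
$$\|\bar B^j\|\le(1+qj)\,\sigma^j .\tag{2}$$
This follows from the block decomposition of $B$ in [11], which we recall. If $Af=\mu f$, then the span of $D^\top f$ and $\Pi D^\top f$ is invariant under $B$, and the eigenvalues of $B$ on it are roots of $w^2-\mu w+q$. These spans are orthogonal for orthogonal eigenvectors, and $B=-\Pi$ on their common orthogonal complement. Since $\|B\|=q$, triangularizing each block gives (2).

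## 3 Non-Backtracking Walks and Small Sets

In this section, we prove two estimates for the action of $T_j$ on sparse vectors. Let
$$t=\lceil\log^{3/4}n\rceil,\qquad \kappa=\exp(\log^{2/3}n).$$
We say that a half-edge $a$ is *near* a vertex set $U$ if some non-backtracking walk of at most $t+1$ steps starts in $U$ and its last step leaves through $a$. There may be about $q^t|U|$ such half-edges. The first lemma says that far fewer of them receive a large signal.

**Lemma 3.1.** *Fix $\varepsilon>0$. W.h.p. the following holds for all integers $1\le m\le M\le n^{1-\varepsilon}$ and $j\ge0$ with $q^j\le nM$. If $|U|\le m$ and $x$ is $m$-sparse, then all but at most $\kappa m$ half-edges $a$ near $U$ satisfy*
$$|(T_jx)(a)|\le n^{\varepsilon}q^{j/2}\sqrt{\frac{M}{nm}}\;\|x\|.\tag{3}$$

*Proof.* We assume that $G$ is simple and satisfies Lemma 2.4. Randomness is used again only in Step 3. Put
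$$R=\lceil\log^{1/2}n\rceil,\qquad \Lambda=\log^4n,\qquad \tau=\sigma(\log n)^{3/R},\qquad \eta=n^{\varepsilon/2}\sqrt{M/(nm)} .$$
Note that $q^{i/2}\le\tau^i\le n^{o(1)}q^{i/2}$ for $i\le2\log_qn$.

Write $e_a$ for the edge $\{a,\Pi a\}$. Call a set $W$ of half-edges *scattered for $(U,x)$* if it has two properties.

* The edges $e_a$, $a\in W$, are at distance more than $R$ from each other, from the vertices that carry the support of $x$, and from every cycle of length at most $R+2$.
* The vertex of each $a\in W$ is joined to $U$ by a path of length at most $t$ that uses none of these edges.

We first treat scattered sets. To *switch* a pair $a,a'\in W$ means to pair $a$ with $a'$ and $\Pi a$ with $\Pi a'$. For a set $F$ of disjoint pairs from $W$, let $\Pi_F$ be the result of switching all of them. Put $\Delta=\Pi_F-\Pi$ and $B_F=N\Pi_F$. The matrix $\Delta$ is supported on $4|F|$ half-edges, has norm at most 2, and annihilates $\mathbf 1$.

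*Step 1: estimates that survive switching.* We claim that if $|F|\le\kappa^2m$ and $q^i\le nM$, then
$$\|\bar B_F^i\|\le\Lambda\tau^i,\tag{4}$$
$$\sum_b\Big(\bar B_F^i(b,b)^2+\bar B_F^i(b,\Pi_Fb)^2\Big)\le n^{o(1)}\tau^{2i}M\qquad(i\ge1).\tag{5}$$

Expand $B_F^i=(B+N\Delta)^i$. For $l\le R$ we have $\Delta B^lN\Delta=0$. Indeed, $B^lN=B^{l+1}\Pi$, and no non-backtracking walk of $l+2$ steps in $G$ begins and ends with edges of $W$. So every nonzero term has at most $1+i/R$ factors $N\Delta$. There are at most $(i+1)^{1+i/R}$ such terms. By (2), each has norm at most $O(\log n)^{2+i/R}\sigma^i$ on $\mathbf 1^\perp$. This proves (4).

For (5), first let $F=\varnothing$. The entries $B^i(b,b)$ and $B^i(b,\Pi b)$ count walks that repeat a vertex. By items 4 and 5 of Lemma 2.4, they are at most $n^{o(1)}(1+q^i/n)$, and at most $n^{o(1)}\min(q^i,n)$ of them are nonzero. Centering changes each entry by $q^i/(nd)$. So the sum is at most $n^{o(1)}(q^i+q^{2i}/n)\le n^{o(1)}q^iM$.

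For general $F$, the matrix $\bar B_F^i-\bar B^i$ has rank at most $4i|F|$ and norm at most $2\Lambda\tau^i$. Its squared entries therefore sum to at most $n^{o(1)}\tau^{2i}M$. The $4|F|$ terms with $\Pi_Fb\ne\Pi b$ are bounded by (4). This proves (5).

*Step 2: a single switch.* Let $\|x\|=1$, and let $\tilde x$ be $x$ with its entries rounded to multiples of $n^{-2}$. Consider $a\in W$ not used by $F$. We call $a$ *calm* if
$$|(\bar B_F^ix)(c)|\le\tau^i/\sqrt m\qquad\text{for both }c\in e_a\text{ and all }i<j.$$
By (4), at most $j\Lambda^2m$ unused elements of $W$ are not calm. We call $a$ *active for $F$* if it is calm and $|(\bar B_F^jx)(\Pi a)|>\eta\tau^j$.

For an arbitrary pairing $\Pi_+$, with $B_+=N\Pi_+$, and a half-edge $a$, let $\mathcal L(\Pi_+,a)$ be the set of half-edges $b$ that satisfy at least one of the following conditions:

* $|(\bar B_+^j\tilde x)(b)|>n^{\varepsilon/4}\tau^j/\sqrt n$;
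* $|\bar B_+^i(b,c)|>n^{\varepsilon/4}\tau^i\sqrt{M/n}$ for some $1\le i\le j$ and some $c\in\{a,\Pi_+a,b,\Pi_+b\}$.

Suppose that $a$ and $a'$ are active for $F$, where $|F|+1\le\kappa^2m$. Let $\Pi_+$ arise from $\Pi_F$ by switching them. We claim that
$$\Pi a\in\mathcal L(\Pi_+,a)\qquad\text{and}\qquad|\mathcal L(\Pi_+,a)|\le n^{1-\varepsilon/4}.\tag{6}$$
The size bound follows from (4), (5) and Markov's inequality. For the membership, write
$$\bar B_F^jx=\bar B_+^jx+\sum_{i=0}^{j-1}\bar B_+^{j-i}w_i,\qquad w_i=\Pi_+(\Pi_F-\Pi_+)\bar B_F^ix .$$
Let $b=\Pi a$. The vector $w_i$ is supported on $\{a,\Pi_+a,b,\Pi_+b\}$. Since $a$ and $a'$ are calm, its entries are at most $2\tau^i/\sqrt m$ in absolute value. If $b\notin\mathcal L(\Pi_+,a)$, then
$$|(\bar B_F^jx)(b)|\le\tau^j\Big(\frac\Lambda n+\frac{n^{\varepsilon/4}}{\sqrt n}+8j\,n^{\varepsilon/4}\sqrt{\frac{M}{nm}}\Big)<\eta\tau^j .$$
This is impossible, because $a$ is active.

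*Step 3: few switches suffice.* We show that w.h.p. the following holds for all $m,M,j,U$ as in the lemma and all integers $p$ with $m\le p\le\kappa m$.

> $(*)$ Let $x$ be a $p$-sparse unit vector, let $W$ be scattered for $(U,x)$, and let $s=p\lceil\log n\rceil$. Then there is $F$ with $|F|<s$ for which at most $s$ half-edges are active.

Fix $m,M,j,p,U$ and $\tilde x$. A *history* consists of pairings $\Pi_0,\dots,\Pi_s$ and distinct half-edges $a_1,a_1',\dots,a_s,a_s'$ such that, for every $i$:

* $\Pi_i$ arises from $\Pi_{i-1}$ by switching $a_i,a_i'$, and $\Pi_sa_i=a_i'$;
* $\Pi_{i-1}a_i\in\mathcal L(\Pi_i,a_i)$, and this set has size at most $n^{1-\varepsilon/4}$;
* in $\Pi_s$, the vertices of $a_i$ and $a_i'$ are joined to $U$ by paths of length at most $t$ that avoid all $2s$ half-edges.

Suppose that $(*)$ fails for $\Pi$, with some $W$ and some $x$ that rounds to $\tilde x$. Then we can switch an ordered pair of active half-edges $s$ times in succession, with at least $s^2$ choices each time. By (6), $\Pi$ is the first pairing of at least $s^{2s}$ histories.

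Now count all histories backwards. Describe each $a_i$ and $a_i'$ by a vertex of $U$ and a list of at most $t+1$ numbers in $\{1,\dots,d\}$, which tell us which half-edge to take at each vertex. There are at most $(pd^{t+2})^{2s}$ descriptions.

Fix a description, and expose a random pairing along the described paths. This reveals at most $2st=o(n)$ edges and identifies the $2s$ half-edges. They must be distinct and still unexposed. The probability that every $a_i$ is paired with $a_i'$ is then at most $n^{-s}$. So at most an $n^{-s}$ fraction of all pairings can serve as $\Pi_s$. Finally, $\Pi_{i-1}$ is determined by $\Pi_i$, $a_i$ and the half-edge $\Pi_{i-1}a_i$, for which there are at most $n^{1-\varepsilon/4}$ choices.

Hence the probability of failure is at most
$$s^{-2s}\,(pd^{t+2})^{2s}\,n^{-s}\,n^{(1-\varepsilon/4)s}\le n^{-\varepsilon s/5}.$$
For each $p$ there are $n^{O(p)}$ choices of $m,M,j,U,\tilde x$. Since $s\ge p\log n$, the union bound proves $(*)$.

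*Step 4: undoing the switches.* Let $\Gamma=\Lambda^3$, and fix $m,M,U$. We prove the following by induction on $l$. Suppose that $j<lR$, $q^j\le nM$ and $m\le p\le\kappa m\Gamma^{-l}$. If $x$ is $p$-sparse and $W$ is scattered for $(U,x)$, then all but at most $\Gamma^lp$ elements $a\in W$ satisfy
$$|(\bar B^jx)(\Pi a)|\le\Gamma^l\eta\tau^j\|x\|.$$

The case $l=0$ is vacuous. For the step, let $\|x\|=1$ and take $F$ from $(*)$. Discard the elements of $W$ that are used by $F$, are not calm, or are active. The others satisfy $|(\bar B_F^jx)(\Pi a)|\le\eta\tau^j$. We have
$$\bar B^jx=\bar B_F^jx-\sum_{i=0}^{j-1}\bar B^{j-1-i}x_i,\qquad x_i=N\Delta B_F^ix=N\Delta\bar B_F^ix .$$
The switched edges are far from the support of $x$, so $x_i=0$ for $i\le R$. For $i>R$ we have $j-1-i<(l-1)R$.

The vector $x_i$ is $4ds$-sparse, has norm at most $2q\Lambda\tau^i$, and is carried by the endpoints of the switched edges. So the unused part of $W$ is scattered for $(U,x_i)$, and the induction hypothesis applies to each $x_i$. The total number of exceptions is at most
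$$3s+j\Lambda^2m+4dsj\,\Gamma^{l-1}\le\Gamma^lp.$$
Every other element satisfies the bound $(1+2qj\Lambda\Gamma^{l-1})\eta\tau^j\le\Gamma^l\eta\tau^j$. This completes the induction.

Take $p=m$ and $l=\lceil 2\log_qn/R\rceil$. Then $\Gamma^l\le\sqrt\kappa$. Since $(T_jx)(a)=(\bar B^jx)(\Pi a)$, a scattered set contains at most $\sqrt\kappa\,m$ half-edges that violate (3).

*Step 5: general sets.* Let $Z$ be the set of half-edges near $U$ that violate (3). For each of them, fix a walk from $U$ as in the definition of "near".

Remove from $Z$ the half-edges whose edge is within distance $R$ of the support of $x$ or of a cycle of length at most $R+2$. By item 3 of Lemma 2.4, there are at most $d^{O(R)}m$ of them. Also remove $a$ if its walk uses $e_a$ twice. The ball of radius $t+1$ around $u\in U$ has at most one cycle, and a non-backtracking walk from $u$ can repeat only the edges of this cycle and of the path leading to it. So this removes $O(tm)$ half-edges.

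Let a remaining $a$ point to $a'$ if $e_{a'}$ is within distance $R$ of $e_a$ or lies on the walk of $a$. All out-degrees are at most $d^{O(R)}$. So there is an independent set containing a $d^{-O(R)}$ fraction of the remaining half-edges. This set is scattered. By Step 4, $|Z|\le d^{O(R)}\sqrt\kappa\,m\le\kappa m$. $\square$

We now deduce a bound on all small submatrices of $T_j$.

**Lemma 3.2.** *Fix $\varepsilon>0$. W.h.p., for all integers $1\le M\le n^{1-\varepsilon}$ and $j\ge0$ with $q^j\le nM$, every submatrix of $T_j$ with at most $M$ rows and columns has norm at most $n^{2\varepsilon}M$.*

*Proof.* Let $\beta(j)$ be the largest ratio of such a norm to $M$, over all allowed $M$. For $j<t$ we have $\beta(j)\le q^t=n^{o(1)}$. For $j\ge t$ we show that
$$\beta(j)\le\kappa^2\beta(j-t)+n^{\varepsilon+o(1)}.\tag{7}$$
This suffices, because $\kappa^{O(\log n/t)}=n^{o(1)}$.

We bound $|\langle y,T_jx\rangle|/(\|x\|\|y\|)$ for $M$-sparse $x$ and $y$. Decomposing both vectors into level sets, we may assume that their entries lie in $\{0,\pm1\}$. This loses a factor $O(\log n)$. By symmetry, assume that $y$ has the larger support, of size $m_0$. If $m_0\le q^{2t}$, then item 4 of Lemma 2.4 gives the bound $n^{o(1)}M$.

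Otherwise, let $m=\lceil2m_0/q^t\rceil$ and $M'=\lceil2M/q^t\rceil$. Then $m\le M'$ and $q^{j-t}\le nM'$. Split the support of $y$ at random into $q^t$ parts. The rows of $B^t$ have sum $q^t$ and entries at most 2. By the Chernoff bound, there is a split in which every part $y'$ is $m$-sparse and satisfies $\|B^ty'\|_\infty\le\log^2n$. Split $x$ arbitrarily into $q^t$ disjointly supported $m$-sparse parts $x'$.

For two parts, we have $\langle y',T_jx'\rangle=\langle B^ty',T_{j-t}x'\rangle$. The vector $B^ty'$ has $\ell_1$ norm at most $q^tm$, and it is supported near the set of vertices that carry $y'$. Apply Lemma 3.1 with parameters $m$ and $M'$. The ordinary half-edges satisfy $|(T_{j-t}x')(a)|\le n^\varepsilon M'\|x'\|/\sqrt m$. Divide the exceptional ones into at most $2\kappa$ groups of size at most $m$, and bound the contribution of each group using $\beta(j-t)$. We get
$$|\langle y',T_jx'\rangle|\le\big(n^\varepsilon q^t+2\kappa\log^2n\cdot\beta(j-t)\big)\,M'\sqrt m\,\|x'\|.$$
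Since $\sum\|x'\|\le q^{t/2}\|x\|$, the sum of $M'\sqrt m\,\|x'\|$ over all pairs of parts is $O(M\|x\|\|y\|)$. This proves (7). $\square$

Since $\varepsilon$ is arbitrary, we will use Lemma 3.2 in the following form: for $j\le L+1$, submatrices of $T_j$ and of $\bar A_{j+1}$ with at most $kn^{o(1)}$ rows and columns have norm at most $kn^{o(1)}$.

## 4 Local SDP Solutions for Random Regular Graphs

In this section, we construct the local SDP solution. On the infinite tree, the matrix with entries $z^{\mathrm{dist}(u,v)}$ is PSD for $|z|<1$. We show that its truncated and centered analog on $G$ becomes locally PSD after adding the identity.

**Theorem 4.1.** *Fix $\rho$ with $q^{-1/2}<\rho<q^{-\alpha/(1+\alpha)}$. Let $z=-\rho$ and*
$$C=\sum_{j=0}^Lz^j\bar A_j .$$
*Then w.h.p. $C+I$ is $k$-locally PSD.*

*Proof.* The choice of $\rho$ gives $\rho^Lk\le n^{-\Omega(1)}$. By items 3 and 4 of Lemma 2.4,
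$$C_{uv}=\sum_{j\le c\log n}z^jA_j(u,v)+O(n^{-\Omega(1)}).\tag{8}$$
In particular, all entries of $C$ are bounded in absolute value by a constant $c_0$.

*Step 1: a smallest counterexample.* Let $-\mu_K$ be the least eigenvalue among all principal submatrices of $C$ of order $K$. The sequence $\mu_K$ is nondecreasing, and $|\mu_K|\le c_0K$.

Take a unit eigenvector attaining $\mu_{K+1}$, and delete its smallest coordinate. The square $p$ of that coordinate is at most $1/(K+1)$. On the remaining vector, the quadratic form of $C+\mu_{K+1}I$ is at most $p(c_0+\mu_{K+1})$ and at least $(1-p)(\mu_{K+1}-\mu_K)$. Rearranging gives
$$\mu_{K+1}-\mu_K\le\frac{c_0+\mu_K}{K-1}\qquad(K\ge2).$$

Suppose that the theorem fails, and let $K\le k$ be the least integer with $\mu:=\mu_K>1$. By the last inequality, $\mu=O(1)$ and $\mu_{K+1}-\mu=O(1/K)$. Let $f$ be a unit eigenvector attaining $\mu$, supported on a set $S$ of size $K$. Put $h=Cf$. Then $h=-\mu f$ on $S$.

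For $v\notin S$, the matrix $C+\mu_{K+1}I$ is PSD on $S\cup\{v\}$. The Cauchy–Schwarz inequality gives $h(v)^2\le(\mu_{K+1}-\mu)(c_0+\mu_{K+1})$. So, for a constant $c_1$,
$$|h(v)|\le c_1/\sqrt K\qquad\text{for all }v\notin S.\tag{9}$$

*Step 2: enlarging $S$.* Let $e(U)$ be the number of edges spanned by $U$. Among the sets $U\supseteq S$ of size at most $n^{(1+\alpha)/2}$, choose one that maximizes $e(U)-(1+\frac1{3t})|U|$. Comparing $U$ with $S$ and using item 2 of Lemma 2.4, we get $|U|=O(tK)$. By (9),
$$\sum_{u\in U}h(u)^2=O(t).$$

Let $\partial$ be the set of half-edges at $U$ whose partners are outside $U$. Consider the non-backtracking walks of at most $t+1$ steps whose first step leaves through $\partial$. None of them returns to $U$, and no two of them end at the same vertex. Otherwise we could add $i<3t$ vertices and at least $i+1$ edges to $U$, contradicting its choice.

*Step 3: an identity on edges.* Let $\bar f$ be $f$ minus its mean. The mean is at most $\sqrt K/n$ in absolute value. Define
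$$x=D^\top f,\qquad g=\sum_{j=0}^{L-1}z^{j+1}T_jx,\qquad y=z^{L+1}T_Lx.$$
Then
$$h=\bar f+Dg,\qquad g=zB^\top g+z\Pi D^\top\bar f-y.\tag{10}$$
Let $a$ be a half-edge at $u$ whose partner $b$ is at $v$. By (10), $g(a)=z(h(v)-g(b))-y(a)$. Combining this with the same equation for $b$, we get
$$g(a)=\frac{z\,h(v)-z^2h(u)}{1-z^2}+y'(a),\qquad\text{where }y'=\frac{z\Pi y-y}{1-z^2}.\tag{11}$$
There are at most $Kn^{o(1)}$ half-edges near $U$. By Lemma 3.2, the restrictions of $y$ and $y'$ to these half-edges have norm at most $\rho^Lkn^{o(1)}\le n^{-\Omega(1)}$.

Multiply the first equation of (10) by $h(u)$ and sum over $u\in U$. The terms with $\bar f$ give $-\mu+o(1)$, and those with $y'$ give $o(1)$. Apart from $y'$, an edge $uv$ inside $U$ contributes
$$\frac{2z\,h(u)h(v)-z^2h(u)^2-z^2h(v)^2}{1-z^2}\le\min\{h(u)^2,h(v)^2\}.$$
(The quadratic form that appears here is that of the Bethe Hessian [13].) Apply item 2 of Lemma 2.4 to the sets $\{u\in U:h(u)^2>s\}$ and integrate over $s$. This shows that the sum of these minima is at most $(1+O(1/\log n))\sum_Uh(u)^2$. Since $t=o(\log n)$, we obtain
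$$\mu\le\sum_{a\in\partial}h(u_a)g(a)+o(1),\tag{12}$$
where $u_a$ is the vertex of $a$.

*Step 4: the boundary term.* Iterating (10), we get
$$g=(zB^\top)^tg+\sum_{i<t}(zB^\top)^i\big(z\Pi D^\top\bar f-y\big).\tag{13}$$
We restrict this equation to $\partial$. By Step 2, the second term involves $\bar f$ only outside $U$, where $|\bar f|\le\sqrt K/n$. So this term has norm $n^{-\Omega(1)}$.

At $a\in\partial$, the first term is $z^t$ times the sum of $g$ over $q^t$ half-edges near $U$. By Step 2, these sets of half-edges are disjoint for different $a$, and their edges have both endpoints outside $U$.

Apply Lemma 3.1 for each $j<L$, with $m=d|U|$, $M=\max(m,k)$ and a sufficiently small $\varepsilon$. Since $\rho\sqrt q>1$, all but at most $L\kappa m$ half-edges $a'$ near $U$ satisfy
$$|g(a')|\le n^{\varepsilon+o(1)}(\rho\sqrt q)^L\sqrt{\frac{k}{nK}}\le\frac{n^{\varepsilon+o(1)}\rho^Lk}{\sqrt K}\le\frac{n^{-\Omega(1)}}{\sqrt K}.$$
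For an exceptional half-edge $a'$ that occurs in the first term of (13), we use (9) and (11) instead. They give $g(a')=O(1/\sqrt K)+y'(a')$. Hence on $\partial$ we can write $g=g_1+g_2$, with
$$\|g_1\|_1=O\big(\rho^tL\kappa m/\sqrt K\big)=o(\sqrt K),\qquad \|g_2\|\le n^{-\Omega(1)}.$$
Here we used that $\rho^tL\kappa t\to0$.

It follows that the terms of (12) with $|h(u_a)|\le c_1/(\rho\sqrt K)$ sum to $o(1)$. For every other term, (9) and (11) give $h(u_a)g(a)\le h(u_a)y'(a)$, so those terms sum to at most $o(1)$. Thus $\mu\le o(1)$, which contradicts $\mu>1$. $\square$

The off-diagonal entries of $C+I$ are smaller than we need. We amplify them by summing over spheres of constant radius.

**Corollary 4.2.** *Fix $\lambda<\theta_\alpha/d$. There is $\alpha'>\alpha$ such that w.h.p. some $n^{\alpha'}$-locally PSD matrix $X$ with unit diagonal satisfies $X_{uv}\le-\lambda$ on all but $o(n)$ edges.*

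*Proof.* At $\rho=q^{-\alpha/(1+\alpha)}$ we have $q\rho+1/\rho=\theta_\alpha$. So we can choose $\alpha<\alpha'<\alpha''<1$ and $\rho$ such that Theorem 4.1 applies with exponent $\alpha''$ and $q\rho+1/\rho>\lambda d$. For a constant $s$, let
$$C'=A_s(C+I)A_s.$$
Multiplication by $A_s$ increases the size of a support by a factor of at most $d^s$. Hence $C'$ is $n^{\alpha'}$-locally PSD.

By item 5 of Lemma 2.4, all but $o(n)$ vertices $u$ have a tree as their neighborhood of radius $\sqrt{\log n}$. For such $u$ and a neighbor $v$, (8) shows that $C'_{uu}$ and $C'_{uv}$ are within $o(1)$ of their values on the infinite tree.

On the tree, let $\phi(s,s')$ be the sum of $z^{\mathrm{dist}(w,w')}$ over all $w$ and $w'$ at distances $s$ and $s'$ from the root. The two values are
$$\phi(s,s)+dq^{s-1}\qquad\text{and}\qquad\frac{\phi(s,s+1)+q\,\phi(s,s-1)}{d}.$$

Let $|s-s'|\le1$, and group the pairs $w,w'$ by the depth $i$ of their last common ancestor. Depth 0 contributes $(d/q)(qz)^{s+s'}$. A depth $0<i<\min(s,s')$ contributes $d(q-1)q^{-2}(qz)^{s+s'}(qz^2)^{-i}$. The last depth contributes $O(q^s)$. Since $qz^2>1$, the ratio $\phi(s,s')/(qz)^{s+s'}$ tends to one positive constant as $s\to\infty$.

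So the ratio of the edge value to the diagonal value tends to $(qz+1/z)/d<-\lambda$. Fix a large $s$. Scale $C'$ to have unit diagonal on the tree-like vertices, and replace the other rows and columns by those of $I$. $\square$

## 5 Relaxations for MAX CUT on Random Regular Graphs

In this section, we show that Corollary 4.2 is optimal and deduce the bounds for random regular graphs. The upper bound propagates correlations along walks, as in [12], and repeatedly doubles their length, as in [8]. We obtain the exact exponent by using Chebyshev polynomials and Lemma 3.2.

**Theorem 5.1.** *W.h.p. every $k$-locally PSD matrix $X$ with diagonal entries at most 1 satisfies*
$$\operatorname{tr}\big((A+\theta_\alpha I)X\big)\ge-o(n).$$

*Proof.* For a polynomial $p$, let $\mathcal E(p)=\operatorname{tr}(p(A)X)/n$, and let $\|p\|_*$ be the largest $\ell_1$ norm of a row of $p(A)$. We use two facts.

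First,
$$\mathcal E(p^2)\ge-\|p\|_*^2/(k-1).\tag{14}$$
This is the sampling argument of Kothari and Lin [10]. Given a vector $v$, sample $k$ coordinates independently with probabilities $|v_u|/\|v\|_1$, and add the corresponding signed unit vectors. The quadratic form of $X$ is nonnegative on the sum. Taking expectations gives $0\le k+k(k-1)\,v^\top Xv/\|v\|_1^2$. Applying this to the rows of $p(A)$ proves (14).

Second, if $p$ is a fixed polynomial of even degree that is nonnegative on $[-d,d]$, then $\mathcal E(p)\ge0$ for large $n$. Indeed, by the Markov–Lukács theorem, $p=p_0^2+(d^2-x^2)p_1^2$. Moreover,
$$d^2I-A^2=\sum_{u<v}(A^2)_{uv}(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top .$$
So $p(A)$ is a sum of PSD matrices with bounded supports.

Fix $\theta\in(\theta_\alpha,d)$ and $\delta>0$. It suffices to derive a contradiction from $\mathcal E(x+\theta)\le-\delta$. Write $\theta=\sqrt q(\zeta+1/\zeta)$ with $\zeta>1$. Then $\zeta_0<\zeta<\sqrt q$, where $\zeta_0=q^{1/(1+\alpha)-1/2}$. Fix $\xi\in(\zeta_0,\zeta)$.

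Let $w(x)=(d-x)/(2d)$. Since $\|w\|_*=1$ and $|X_{uv}|\le1$, we have $\mathcal E(w^2)\le1$. For even $\ell$, let $P_\ell(x)$ be the Chebyshev polynomial of the first kind of degree $\ell$, evaluated at $x/(2\sqrt q)$. Then $P_\ell\ge-1$, $P_{2\ell}=2P_\ell^2-1$, and the recurrence for $A_j$ gives
$$P_\ell(A)=\tfrac12q^{-\ell/2}\Big(A_\ell-(q-1)\sum_{i=1}^{\ell/2}A_{\ell-2i}\Big).\tag{15}$$
In particular, $\|P_\ell\|_*=O(q^{\ell/2})$. We now establish, for suitable $\ell$, that
$$\mathcal E(w^2P_\ell)\ge\xi^\ell.\tag{16}$$

The polynomial $w^2P_\ell+1+\zeta^\ell(x+\theta)/(8d)$ is nonnegative on $[-d,d]$. This is clear for $x\ge-\theta$. For $x<-\theta$, it follows from $w\ge1/2$ and $P_\ell\ge\zeta^\ell/2$. So $\mathcal E(w^2P_\ell)\ge\delta\zeta^\ell/(8d)-1$ for every fixed even $\ell$. Hence (16) holds for all even $\ell\in[\ell_0,2\ell_0]$, where $\ell_0$ is a sufficiently large even constant.

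Suppose that (16) holds for $\ell$, where $\ell_0\le\ell\le L/2$. Apply (14) to $w(P_\ell-\xi^\ell)$. We get
$$\mathcal E(w^2P_\ell^2)\ge2\xi^\ell\,\mathcal E(w^2P_\ell)-\xi^{2\ell}-O(q^\ell/k)\ge\xi^{2\ell}-O(q^\ell/k).$$
Since $(q/\zeta_0^2)^\ell\le q^{L\alpha/(1+\alpha)}=O(k)$, it follows that
$$\mathcal E(w^2P_{2\ell})\ge2\xi^{2\ell}-1-O(\zeta_0^{2\ell})\ge\xi^{2\ell}.$$
By repeated doubling, (16) holds for some even $\ell\in[(1-2/\ell_0)L,\,L]$.

We bound the same quantity from above. The matrix $Q=w(A)^2P_\ell(A)$ annihilates $\mathbf 1$. By (15), it is a combination of $\bar A_0,\dots,\bar A_{\ell+2}$ with coefficients $O(q^{-\ell/2})$. By Lemma 3.2, its submatrices of order at most $k$ have norm at most $kn^{o(1)}q^{-\ell/2}$. Average (1) over independent uniformly random sets $S,S'$ of size $\lfloor k/2\rfloor$. This gives
$$\mathcal E(w^2P_\ell)\le n^{1+o(1)}q^{-\ell/2}.$$
Together with (16), we get $(\xi\sqrt q)^\ell\le n^{1+o(1)}$. But $(\zeta_0\sqrt q)^L=\Theta(n)$ and $\xi>\zeta_0$. This is a contradiction when $\ell_0$ is large enough. $\square$

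**Theorem 5.2.** *Fix $d\ge3$ and $\alpha\in(0,1)$, and let $k=\lfloor n^\alpha\rfloor$. W.h.p. a random $d$-regular graph $G$ on $n$ vertices satisfies*
$$\mathrm{sdp}_k(G)=\frac12+\frac{\theta_\alpha}{2d}+o(1)$$
*and*
$$\frac12+\frac1\pi\arcsin\frac{\theta_\alpha}d-o(1)\;\le\;\mathrm{sa}_k(G)\;\le\;\frac12+\frac{\theta_\alpha}{2d}+o(1).$$

*Proof.* The upper bounds follow from Theorem 5.1 and Lemma 2.3. Corollary 4.2 gives the lower bound on $\mathrm{sdp}_k$.

For the remaining bound, we round locally as in [4, Theorem 3.1]. Let $X$ be the matrix from Corollary 4.2. For every set of at most $2k+3$ vertices, sample a centered Gaussian vector $(g_u)$ whose covariance is the restriction of $X$, and cut according to the signs. These distributions agree under restriction, so Lemma 2.1 applies. An edge with $X_{uv}\le-\lambda$ is cut with probability at least $1/2+\arcsin(\lambda)/\pi$. Now let $\lambda$ tend to $\theta_\alpha/d$. $\square$

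## 6 Integrality Gap for Graphs with Maximum Cut $1/2+o(1)$

In this section, we remove the advantage over $1/2$ that true cuts have in $G$. The idea is to add $\theta I$ to the adjacency matrix. Shifts by a multiple of the identity also appear in the SDP gaps of Khot and O'Donnell [9]. To realize the shift in a simple graph, we replace every vertex by a clique.

Fix $\theta\in[2\sqrt q,d)$ and let $m=\lceil\log n\rceil$. Let $Y$ be a symmetric $m\times m$ matrix with entries in $\{0,1\}$ such that $\|Y-J/\theta\|=o(m)$. A random symmetric matrix of density $1/\theta$ has this property. Let $H_\theta$ be the simple graph on $n'=nm$ vertices with adjacency matrix
$$A\otimes Y+I\otimes(J-I).$$

**Theorem 6.1.** *Fix $d\ge3$, $\theta\in[2\sqrt q,d)$ and $\alpha\in(0,1)$, and let $r=\lfloor (n')^\alpha\rfloor$. W.h.p. the following statements hold.*

I. *The maximum cut of $H_\theta$ is $1/2+o(1)$, and the least eigenvalue of its random walk matrix is $-o(1)$.*

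II. *If $\theta_\alpha\le\theta$, then $\mathrm{sa}_r(H_\theta)=1/2+o(1)$.*

III. *If $\theta_\alpha>\theta$ and $\delta=(\theta_\alpha-\theta)/d$, then, for an absolute constant $c_2>0$,*
$$\mathrm{sa}_r(H_\theta)\ge\max\left\{\frac12+\frac{c_2\,\delta}{\log(2/\delta)},\ \ \frac{d}{d+\theta}\Big(\frac12+\frac1\pi\arcsin\frac{\theta_\alpha}d\Big)\right\}-o(1).$$

*In particular, if $\theta=\theta_{\alpha_0}$ with $\alpha_0\in(0,1)$, then the gap stays bounded away from 1 for $\alpha<\alpha_0$ and tends to 1 for $\alpha\ge\alpha_0$.*

*Proof.* The adjacency matrix of $H_\theta$ equals
$$\frac1\theta(A+\theta I)\otimes J+Z,\qquad Z=A\otimes(Y-J/\theta)-I.$$

I. We have $\|Z\|=o(m)$. By Friedman's theorem, the least eigenvalue of $A+\theta I$ is at least $-o(1)$. So the least adjacency eigenvalue of $H_\theta$ is $-o(m)$, while all degrees are at least $m-1$. Both claims follow.

II. Let $X$ be a $2m$-locally PSD matrix on the vertices of $H_\theta$, with unit diagonal. Let $\hat X$ be the $n\times n$ matrix of its block averages. Applying (1) to each block, we get $|\operatorname{tr}(ZX)|=o(nm^2)$. Taking $X=J$ shows that the degrees of $H_\theta$ sum to $nm^2((d+\theta)/\theta+o(1))$. So the value of $X$ is
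$$\frac12-\frac{\operatorname{tr}\big((A+\theta I)\hat X\big)}{2n(d+\theta)}+o(1).\tag{17}$$
If $X$ is $(r+1)$-locally PSD, then $\hat X$ is $n^{\alpha'}$-locally PSD for every fixed $\alpha'<\alpha$, and its diagonal entries lie in $[0,1]$. Apply Theorem 5.1 and let $\alpha'$ tend to $\alpha$. By Lemma 2.3, this proves part II.

III. Let $\lambda<\theta_\alpha/d$, and consider the local Gaussian vectors $(g_u)$ whose covariance is given by Corollary 4.2. Let $\varphi:\mathbb R\to[-1,1]$. Given $g$, label each vertex $(u,i)$ independently by a sign with mean $\varphi(g_u)$. This defines consistent distributions of cuts on sets of $2r+3$ vertices, so Lemma 2.1 applies.

For the correlation matrix of these labels, we have $\hat X_{uv}=\mathbb E\,\varphi(g_u)\varphi(g_v)+O(1/m)$. If $\varphi$ is the sign function, then (17) is at least
$$\frac{d}{d+\theta}\Big(\frac12+\frac1\pi\arcsin\lambda\Big)-o(1).$$
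Letting $\lambda$ tend to $\theta_\alpha/d$ gives the second bound.

For the first bound we truncate, as in [5]. Let $\varphi(g)$ be $g/b$ clipped to $[-1,1]$, where $b\ge1$. Then $b\,\varphi(g_u)-g_u$ has $L_2$ norm $O(e^{-b^2/4})$. Hence $b^2\,\mathbb E\,\varphi(g_u)\varphi(g_v)\le-\lambda+O(e^{-b^2/4})$ on all but $o(n)$ edges. Also, $b^2\,\mathbb E\,\varphi(g_u)^2\le1$. So (17) is at least
$$\frac12+\frac{d\lambda-\theta-O(de^{-b^2/4})}{2(d+\theta)b^2}-o(1),$$
with an absolute hidden constant. Take $\lambda=\theta/d+\delta/2$, and let $b^2$ be a large absolute constant times $\log(2/\delta)$. $\square$

**Theorem 6.2.** *For every fixed $\alpha\in(0,1)$ and infinitely many $n$, there is a simple unweighted graph on $n$ vertices with maximum cut $1/2+o(1)$ whose value after $\lfloor n^\alpha\rfloor$ rounds of Sherali–Adams is at least*
$$\frac12+\Omega\left(\frac{(1-\alpha)^2}{\log(2/(1-\alpha))}\right).$$
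*For $\alpha\le1/3$, there are also such graphs with value at least $1-O\big(\sqrt{\alpha\log(1/\alpha)}\big)$. The hidden constants are absolute. In both cases, the least eigenvalue certifies the bound on the maximum cut.*

*Proof.* Apply Theorem 6.1 with $\theta=2\sqrt q$. For the first claim, take $d=3$. Then
$$\delta=\frac{2\sqrt2}{3}\left(\cosh\frac{(1-\alpha)\ln2}{2(1+\alpha)}-1\right)=\Theta\big((1-\alpha)^2\big),$$
and we use the first bound of part III.

For the second claim, take $d=\lceil1/\alpha\rceil$. Then $\theta/d=O(\sqrt\alpha)$ and $\theta_\alpha/d\ge q^{-\alpha}\ge1-\alpha\ln q$. Since $\arcsin(1-y)=\pi/2-O(\sqrt y)$, the second bound of part III gives the result. $\square$

## A Proof of Lemma 2.4

Item 1 is Friedman's theorem. It suffices to prove the other items for a uniformly random pairing.

*Item 2.* Let $u\le n^{1-\varepsilon}$ and $s\ge1$, with $u+s\le du/2$. The expected number of sets of $u$ vertices that span at least $u+s$ edges is at most
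$$\Big(\frac{en}{u}\Big)^u2^{du}\Big(\frac{du}{n}\Big)^{u+s}\le e^{O(u)}n^{-\varepsilon s}.$$
If $s>C_1u/\log n$ for a large constant $C_1$, this is at most $n^{-\varepsilon s/2}$. The sum over all such pairs $s,u$ is $o(1)$.

*Item 3.* Suppose that a ball of radius $c\log n$ has two edges outside its breadth-first search tree. Together with the tree paths to their endpoints, they form a subgraph with at most $4c\log n+1$ vertices and more edges than vertices. For small $c$, this contradicts item 2. In a graph with at most one cycle, a non-backtracking walk with given endpoints and length is determined by the direction in which it follows the cycle. So $A_j(u,v)\le2$.

*Item 4.* Fix $\varepsilon>0$, and let $\ell=\lfloor(1-\varepsilon)\log_qn\rfloor$ and $s=\lceil3/\varepsilon\rceil$. Consider sequences of $s$ non-backtracking walks from $u$ to $v$, each of length at most $\ell$ and each containing an edge not used by the previous ones. A walk is described by its choices of half-edges, in $O(q^\ell)$ ways.

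Expose the pairing along the walks in order. The last new edge of each walk must end at $v$ or at a vertex already seen. This has conditional probability $O(\log^2n/n)$. So the expected number of such sequences, over all $u$ and $v$, is at most
$$n^2\cdot O(q^\ell\log^2n/n)^s=o(1).$$

Hence w.h.p., for all $u$ and $v$, the non-backtracking walks of length at most $\ell$ from $u$ to $v$ cover $O(\log n)$ vertices in total. By item 3, such a walk is determined up to $O(1)$ choices by its length and its positions at multiples of $\lfloor c\log n\rfloor$. So $A_j(u,v)\le\log^{O(1)}n$ for $j\le\ell$.

For $j>\ell$, choose the first $j-\ell$ steps arbitrarily. This gives $A_j(u,v)\le n^{\varepsilon}(q^j/n)\log^{O(1)}n$. Since $\varepsilon$ is arbitrary, item 4 follows.

*Item 5.* There are $ndq^{j-1}$ descriptions of non-backtracking walks of length $j$, and each repeats a vertex with probability $O(j^2/n)$. By Markov's inequality, the claimed bound fails for a given $j$ with probability $O(j^2/\log^4n)$. The sum over $j\le2\log_qn$ is $o(1)$. $\square$
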